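# The exact price of properness in robust Bayesian linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gagnon and Desgagné (2024) observed in two data analyses that proper heavy-tailed models were less robust than Tukey's biweight improper model. We prove that this gap cannot be closed, and we determine its size. Suppose that a proportion $\epsilon<1/2$ of the data are outliers whose covariates are at most $L$ times as dispersed as those of a Gaussian bulk. Among all proper linear models with independent and identically distributed errors, parametric or not, the smallest maximum asymptotic bias is $(1+o(1))L^{\epsilon/(1-2\epsilon)}$ as $L\to\infty$. With Tukey's biweight and a plug-in scale, the bias is bounded in $L$. The lower bound extends to every generalized posterior based on a fixed residual loss that is calibrated at all noise levels. For such posteriors, coherent updating, calibration and bounded bias are thus incompatible. We also show that each of these models is matched or beaten in exponent, simultaneously for all $\epsilon$, by one Student's $t$ model with at most one degree of freedom. Finally, for normal scale mixtures, downweighting leverage points only replaces $L$ by the square root of the number of covariates.

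## 1 Introduction

### 1.1 Context

Consider observations $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, most of which follow a linear trend. The others are outliers, and they may agree with each other on a competing trend. The goal is a posterior distribution for the regression coefficients that stays close to the trend of the majority.

The traditional Bayesian solution is a heavy-tailed probability density function (PDF) for the errors. Examples are the Student's $t$ (West, 1984) and the log-Pareto-tailed normal (LPTN) of Desgagné (2015). The LPTN model is *wholly robust*: for fixed $n$, responses sent to infinity disappear from the posterior (Gagnon et al., 2020; Gagnon, 2025). Frequentists often use a bounded loss instead, such as Tukey's biweight.

### 1.2 Measuring the gap between proper and improper models

Gagnon and Desgagné (2024) identified properness as the fundamental difference between these two practices, since a bounded loss is not the negative logarithm of a PDF. They illustrated the consequences on two data sets. To remove the difference, they placed Tukey's loss in the generalized Bayesian framework of Bissiri et al. (2016), following Jewson and Rossell (2022). The scale could not be learned within that posterior, and it was estimated in a preliminary step.

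This leaves three questions. Could a better proper model, perhaps one that learns the error distribution, match Tukey's biweight? If not, which proper model comes closest? Is the preliminary step avoidable?

We answer them in terms of maximum asymptotic bias (Huber, 1964). Let $\epsilon$ be the proportion of outliers and $L$ their leverage.

1. The smallest maximum bias of a proper model is asymptotic to $L^{\epsilon/(1-2\epsilon)}$. For each fixed $L>1$, it is exponentially large in $1/(1-2\epsilon)$ (Theorem 1).
2. The same lower bound holds for improper models that learn the scale in the usual way, and for every fixed residual loss giving calibrated credible intervals (Proposition 1 and Theorem 1).
3. In terms of the exponent of $L$, the Student's $t$ models with fixed degrees of freedom $\nu\le1$ form a complete class. Learning the error distribution brings no improvement (Theorem 2).
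4. If the error distribution may depend on $\|\mathbf x\|$, within a class containing the bounded normal scale mixtures, the smallest maximum bias under unrestricted leverage is of order $p^{\epsilon/\{2(1-2\epsilon)\}}$ (Theorem 3).

The closest earlier work falls into two groups. The first concerns maximum bias. Martin et al. (1989) and Yohai and Zamar (1993) found minimax-bias estimators in large frequentist classes, and Berrendero et al. (2007) derived bias curves for estimators built on bounded losses. He and Simpson (1993) obtained dimension-dependent lower bounds for locally linear estimators, and Chen et al. (2020) a lower bound for convex losses.

The second group concerns breakdown points of $t$-type likelihoods. He et al. (2000) showed that, with weighted residuals, these need not depend on the dimension and that the Cauchy score attains $1/2$; see also Mizera and Müller (2002).

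Placing the outliers on a competing hyperplane is a standard device in both groups. To our knowledge, the lower bounds over all proper or calibrated models, the exponents and the optimality statements below are new.

### 1.3 First example

The following heuristic explains the exponent. Let $p=1$, and let the outliers lie on a line whose slope is wrong by a large amount $D$.

A PDF must charge about $\log r$ or more, in negative log-likelihood, for residuals of size $r$. Suppose it charges $\kappa\log r$. At the true slope, the outliers have residuals of size $LD$, so the average charge is $\kappa\epsilon\log(LD)$. At the wrong slope with scale $\sigma\le D$, it is $\log\sigma+\kappa(1-\epsilon)\log(D/\sigma)$.

If $\kappa<1/(1-\epsilon)$, the wrong slope wins by letting $\sigma\to0$. Otherwise its charge is $\log D$, and it wins until $D\approx L^{\kappa\epsilon/(1-\kappa\epsilon)}$. The best choice is $\kappa=1/(1-\epsilon)$, which gives $L^{\epsilon/(1-2\epsilon)}$. The main task of this paper is to prove that no other model does better. Table 1 lists exponents established below.

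| Model | Exponent | $\epsilon=0.05$ | $0.10$ | $0.25$ | $0.40$ |
|---|---|---|---|---|---|
| Best proper model | $\epsilon/(1-2\epsilon)$ | 0.056 | 0.125 | 0.5 | 2 |
| Cauchy | $2\epsilon/(1-2\epsilon)$ | 0.111 | 0.25 | 1 | 4 |
| Student's $t$, $\nu=4$ | $5\epsilon/(1-5\epsilon)$ if $\epsilon<1/5$ | 0.333 | 1 | $\infty$ | $\infty$ |
| LPTN | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Tukey's biweight, plug-in S-scale | 0 | 0 | 0 | 0 | 0 |

**Table 1.** Exponent of $L$ in the maximum bias.

## 2 Traditional and generalized Bayesian approaches

The results of this section are proved in Appendix A.

### 2.1 Models and maximum bias

Throughout, $Z$ is standard normal and $\epsilon\in(0,1/2)$. The observations are independent and identically distributed (IID) with law
$$P=(1-\epsilon)P_{\boldsymbol\beta_0,\sigma_0}+\epsilon Q. \tag{1}$$
Under $P_{\boldsymbol\beta_0,\sigma_0}$, we have $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $Y=\mathbf X^T\boldsymbol\beta_0+\sigma_0Z$, with $Z$ independent of $\mathbf X$. The outlier distribution $Q$ is any distribution with finite first moments.

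For $L\ge1$, we say that $Q$ has *leverage at most $L$* if
$$Q(|\mathbf u^T\mathbf X|>t)\le\mathbb P(L|Z|>t)\quad\text{for all unit vectors $\mathbf u$ and all $t>0$.}$$
The value $L=\infty$ means that there is no restriction.

A *model* is a set $\mathcal L$ of measurable losses $\ell:\mathbb R\to(-\infty,\infty]$, chosen before seeing the data. Given a prior $\pi$, the posterior is
$$\pi(\mathrm d\boldsymbol\beta,\mathrm d\ell\mid\text{data})\propto\exp\Big(-\sum_{i=1}^n\ell(y_i-\mathbf x_i^T\boldsymbol\beta)\Big)\,\pi(\mathrm d\boldsymbol\beta,\mathrm d\ell). \tag{2}$$
This update is *coherent* in the sense of Bissiri et al. (2016): processing the observations sequentially or all at once gives the same result.

The model is *proper* if every $\mathrm e^{-\ell}$ is a PDF. The *scale model* of a PDF $f$ is $\{\log\sigma-\log f(\cdot/\sigma):\sigma>0\}$. In general, $\ell$ may also carry an intercept, degrees of freedom, skewness or an unknown mixing distribution. We assume no symmetry, smoothness or equivariance.

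Define the risks
$$K_P(\boldsymbol\beta,\ell)=\mathbb E_P\,\ell(Y-\mathbf X^T\boldsymbol\beta),\qquad K_P(\boldsymbol\beta)=\inf_{\ell\in\mathcal L}K_P(\boldsymbol\beta,\ell).$$
An expectation is taken to be $+\infty$ when the positive part is not integrable. For a proper model, minimizing $K_P$ amounts to minimizing the Kullback–Leibler divergence.

We call $b$ a *bias bound at $(\epsilon,L)$* if, for all $\boldsymbol\beta_0$, $\sigma_0$ and $Q$ of leverage at most $L$,
$$\inf_{\|\boldsymbol\beta-\boldsymbol\beta_0\|\le b\sigma_0}K_P(\boldsymbol\beta)=\inf_{\boldsymbol\beta}K_P(\boldsymbol\beta)<\infty .$$
The *maximum bias* $B(\mathcal L;\epsilon,L)$ is the infimum of the bias bounds, and it is $\infty$ if there is none. Ties are thus resolved in favour of the model, which strengthens the lower bounds. Our upper bounds will be *strict* bias bounds, meaning that for all such $P$,
$$\inf_{\|\boldsymbol\beta-\boldsymbol\beta_0\|>b\sigma_0}K_P(\boldsymbol\beta)>\inf_{\boldsymbol\beta}K_P(\boldsymbol\beta).$$

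Under regularity conditions, posteriors concentrate where the risk is minimal (Berk, 1966; Kleijn and van der Vaart, 2006). The next version covers the Student's $t$ and LPTN models, and the optimal models constructed for Theorem 1(c) below.

**Lemma 1.** *Consider the scale model of a PDF $f$ such that $-\log f(r)$ is Lipschitz, bounded below and $O(\log|r|)$ as $|r|\to\infty$. Give $\boldsymbol\beta$ and $\sigma^2$ independent normal and inverse-gamma priors. Let the data be IID from any $P$ with finite first moments. If $A$ is a Borel set with $\inf_AK_P>\inf K_P$, then $\pi(\boldsymbol\beta\in A\mid\text{data})\to0$ almost surely.*

For these models, the posterior probability of $\{\|\boldsymbol\beta-\boldsymbol\beta_0\|\le b\sigma_0\}$ therefore tends to $1$ under every allowed $P$ if $b$ is a strict bias bound. It tends to $0$ under some allowed $P$ if $b<B$.

### 2.2 Properness and calibration

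Let $c_\ell(s)=\mathbb E\,\ell(sZ)$ and $U(s)=\inf_{\ell\in\mathcal L}c_\ell(s)$. Thus $U(s)$ is the smallest risk attainable on normal residuals of scale $s$. The lower bounds in Theorems 1 and 2 need a single assumption.

**Assumption 1.** $U(s)\to\infty$ as $s\to\infty$.

This assumption is linked to uncertainty quantification. Without contamination, $K_P(\boldsymbol\beta)=U\big((\sigma_0^2+\|\boldsymbol\beta-\boldsymbol\beta_0\|^2)^{1/2}\big)$. When $U$ is differentiable, the curvature at $\boldsymbol\beta_0$ is
$$\mathbf H_0=\sigma_0^{-1}U'(\sigma_0)\,\mathbf I_p,$$
and $(n\mathbf H_0)^{-1}$ is the posterior covariance of $\boldsymbol\beta$ in a Bernstein–von Mises result.

Gagnon and Desgagné (2024) calibrate by matching this covariance with that of the normal model, which here means $\sigma_0U'(\sigma_0)=1$. We ask for much less. A model is *weakly calibrated* if $sU'(s)\ge c$ for some $c>0$ and all large $s$. This says that, at large noise levels, its asymptotic credible intervals are too wide by at most a constant factor.

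**Proposition 1.** *Assumption 1 holds in each of the following cases:*

*(a) the model is proper;*

*(b) $\mathcal L=\{w\log\sigma+\varrho(\cdot/\sigma):\sigma>0,\varrho\in\mathcal R\}$ for some $w>0$ and some set of functions $\mathcal R$, and $U(1)>-\infty$;*

*(c) the model is weakly calibrated.*

Case (b) is the usual way of including a scale in a tempered, possibly improper, model. When its condition $U(1)>-\infty$ fails, as it does for Tukey's loss, the risk on uncontaminated data is $-\infty$ at every $\boldsymbol\beta$.

### 2.3 Tukey's biweight as a benchmark

Let $\varrho_k(r)=1-\{1-(r/k)^2\}_+^3$. Define the S-scale $\hat\sigma(P)$ as the infimum of the $\sigma>0$ such that $\inf_{\boldsymbol\beta}\mathbb E_P\,\varrho_{k_0}((Y-\mathbf X^T\boldsymbol\beta)/\sigma)\le1/2$.

**Proposition 2.** *The following hold at $(\epsilon,\infty)$, for every $p$.*

*(a) If $k\ge k_0$, the plug-in loss $\varrho_k(\cdot/\hat\sigma(P))$ has the strict bias bound $5(k/k_0)(1-2\epsilon)^{-3/2}$.*

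*(b) The model $\{\sigma^{-1}(\varrho_1(\cdot/\sigma)-1/2):\sigma>0\}$ has the strict bias bound $14(1-2\epsilon)^{-3/2}$. For this model, $U(s)=-c/s$ with $c>0$.*

We include these bounds for comparison only. Result (a) is the argument of Yohai (1987) for MM-estimators; Berrendero et al. (2007) give sharper values. The loss in (b) has the form of a density power divergence (Basu et al., 1998; Ghosh and Basu, 2016).

## 3 The price of properness

The results of this section are proved in Appendix B. We write
$$\theta=\frac{\epsilon}{1-\epsilon},\qquad\gamma=\frac{\theta}{1-\theta}=\frac{\epsilon}{1-2\epsilon}.$$

### 3.1 Characterization of the smallest attainable bias

The lower bounds use one family of distributions. Fix $L<\infty$ and $D>0$, and set $S=(1+D^2)^{1/2}$. For $\sigma>0$, let $P_\sigma$ be (1) with $\boldsymbol\beta_0=\mathbf 0$, $\sigma_0=\sigma$ and $Q$ the law of $(LZ\mathbf e_1,\,D\sigma LZ)$, where $\mathbf e_1$ is the first coordinate vector. This $Q$ has leverage at most $L$.

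Both groups have centred normal residuals at every $\boldsymbol\beta$. Hence
$$K_{P_\sigma}(\boldsymbol\beta,\ell)=(1-\epsilon)c_\ell(s)+\epsilon c_\ell(t),\qquad s=(\sigma^2+\|\boldsymbol\beta\|^2)^{1/2},\quad t=L|D\sigma-\beta_1|. \tag{3}$$
Let $V(\sigma)=\inf_{\boldsymbol\beta}K_{P_\sigma}(\boldsymbol\beta)$.

**Lemma 2.** *Suppose that Assumption 1 holds, that $b$ is a bias bound at $(\epsilon,L)$ and that $S\le L(D-b)$. Let $s_*>0$ be such that $U\ge0$ on $[s_*,\infty)$.*

*(a) For all $s\ge t\ge s_*$, there is $\sigma'\ge s/S$ such that $V(\sigma')\le(1-\epsilon)c_\ell(s)+\epsilon c_\ell(t)$ for every $\ell\in\mathcal L$.*

*(b) For all $\sigma\ge s_*$, we have $\inf_{v\ge\sigma}U(v)\le V(\sigma)<\infty$. For every $\eta>0$, there are $\ell\in\mathcal L$, $d\in[-b,b]$ and $s,t$ such that*
$$\sigma(1+d^2)^{1/2}\le s\le t=\sigma L(D-d),\qquad(1-\epsilon)c_\ell(s)+\epsilon c_\ell(t)\le V(\sigma)+\eta .$$

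The two parts are joined by the identity
$$(1-\epsilon)c_\ell(s)+\epsilon c_\ell(t)=\theta\big[(1-\epsilon)c_\ell(t)+\epsilon c_\ell(s)\big]+(1-\theta)\,c_\ell(s). \tag{4}$$
It writes the residual distribution of a correct fit as a mixture of two others. In the first, the bulk and the outliers have exchanged roles. In the second, they have the same scale. By Lemma 2(a), both arise from incorrect fits at other noise levels.

Consequently, $V$ cannot increase on average along a certain random walk on $\log\sigma$. If $b$ is too small, that walk drifts to $+\infty$, which is incompatible with $V(\sigma)\to\infty$. This gives the lower bounds in our main result.

**Theorem 1.** *Let $\epsilon\in(0,1/2)$, $L\in[1,\infty)$ and $p\ge1$.*

*(a) Every model satisfying Assumption 1 has*
$$B(\mathcal L;\epsilon,L)\ge(1-\theta)(\theta L)^{\gamma}-1\ge\mathrm e^{-1}(1-2\epsilon)L^{\gamma}-1 .$$

*(b) The Student's $t$ scale model with $\nu=\epsilon/(1-\epsilon)$ has the strict bias bound $4(1-2\epsilon)^{-3/2}L^\gamma$.*

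*(c) As $L\to\infty$, uniformly in $p$,*
$$\inf_{\mathcal L}B(\mathcal L;\epsilon,L)=(1+o(1))\,L^{\epsilon/(1-2\epsilon)} .$$
*The infimum may be taken over all models satisfying Assumption 1, over all proper models, or over the scale models in Lemma 1.*

Result (c) gives the exact cost of properness. Results (a) and (b) show that extreme leverage is not needed for it to matter. For any fixed $L>1$, the best bias is $\exp\{(1+o(1))\gamma\log L\}$ as $\epsilon\to1/2$, whereas the bounds in Proposition 2 are polynomial in $1/(1-2\epsilon)$. This supports the observation of Gagnon and Desgagné (2024) that the approaches separate under severe contamination.

Letting $L\to\infty$ in Result (a) and using Proposition 1(c) gives the following consequence.

**Corollary 1.** *No coherent update of the form (2) is both weakly calibrated and of finite maximum bias at $(\epsilon,\infty)$, for any $\epsilon>0$.*

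Any two of the three properties can be obtained together. A Student's $t$ model is coherent and weakly calibrated. The model in Proposition 2(b) is coherent and has bounded bias. Tukey's biweight with the plug-in S-scale has bounded bias and can be calibrated by tempering, but its loss depends on the whole sample. Thus, for residual losses, some data-dependent step like that of Gagnon and Desgagné (2024) is necessary.

**Remark 1.** The outliers in $P_\sigma$ lie exactly on a hyperplane, but polynomial growth does not depend on this. If they must carry the same normal noise as the bulk, the maximum bias under Assumption 1 is still at least $L^{\epsilon/(1-\epsilon)}/9-1$.

### 3.2 Case of Student's $t$ models

The model in Theorem 1(b) depends on $\epsilon$. One might hope to adapt to an unknown $\epsilon$ by placing a prior on $\nu$, or on the whole error distribution. To examine this, we first describe fixed tails.

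**Proposition 3.** *Let $\mathcal L$ be the scale model of a PDF whose ratio to the Student's $t$ PDF with $\nu$ degrees of freedom is bounded away from $0$ and $\infty$. Let $\kappa=\nu+1$.*

*(a) If $1/(1-\epsilon)\le\kappa<1/\epsilon$, there are $c,C>0$, independent of $L$ and $p$, such that*
$$cL^{\kappa\epsilon/(1-\kappa\epsilon)}-1\le B(\mathcal L;\epsilon,L)\le CL^{\kappa\epsilon/(1-\kappa\epsilon)} .$$
*The right-hand side is a strict bias bound.*

*(b) If $\kappa\ge1/\epsilon$, the maximum bias is infinite for all large $L$. If $\kappa<1/(1-\epsilon)$, it is infinite for all $L$. For the LPTN scale model, it is infinite for all $\epsilon$ and $L$.*

The last two statements reflect the familiar collapse of the scale onto an exact fit (Fernández and Steel, 1999). They are consistent with whole robustness, which concerns a different limit, taken at fixed $n$.

Define the breakdown point and the bias exponent of a model by
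$$\epsilon^*(\mathcal L)=\sup\{\epsilon<1/2:B(\mathcal L;\epsilon,L)<\infty\text{ for some }L>1\},$$
$$\Gamma(\mathcal L;\epsilon)=\liminf_{L\to\infty}\frac{\log\{1+B(\mathcal L;\epsilon,L)\}}{\log L},$$
with $\sup\emptyset=0$.

**Theorem 2.** *Suppose that $\mathcal L$ satisfies Assumption 1.*

*(a) Suppose that $B(\mathcal L;\epsilon',L')<\infty$ for some $\epsilon'\in(0,1/2)$ and $L'\in(1,\infty)$. Then, for every $\epsilon\in(0,1/2)$, there is $c>0$ such that*
$$B(\mathcal L;\epsilon,L)\ge cL^{\epsilon/(1-\epsilon-\epsilon')}-1\quad\text{for all }L\ge1 .$$

*(b) Suppose that $\epsilon^*=\epsilon^*(\mathcal L)>0$, and let $\mathcal T$ be the Student's $t$ scale model with $\nu=\epsilon^*/(1-\epsilon^*)$. Then, for every $\epsilon\in(0,1/2)$,*
$$\Gamma(\mathcal L;\epsilon)\ge\Gamma(\mathcal T;\epsilon)=\begin{cases}\epsilon/(1-\epsilon-\epsilon^*)&\text{if }\epsilon\le\epsilon^*,\\ \infty&\text{if }\epsilon>\epsilon^*.\end{cases}$$

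Adaptation is therefore impossible, since protection against a large proportion of outliers raises the best exponent at every smaller proportion. Among models with breakdown point $1/2$, the Cauchy has the best exponent for every $\epsilon$, and this exponent is exactly $2\gamma$.

In practice, one can choose the largest proportion $\epsilon^*$ to be tolerated and use tails proportional to $|r|^{-1/(1-\epsilon^*)}$. By Proposition 3, the centre of the PDF affects only the constants, so it can be kept close to the normal.

In their first example, Gagnon and Desgagné (2024) found, unexpectedly, that $\nu\approx1$ outperformed the heavier-tailed LPTN. Theorem 2 gives a reason why this can occur. Being a worst-case asymptotic result, it does not predict the ranking on a given data set, and their second example has the opposite ranking.

### 3.3 Models that downweight leverage points

A natural response to Theorem 1 is to let the model use $R=\|\mathbf x\|$. One may inflate the error scale or the outlier probability when $R$ is large, or discard such points. We now allow losses $\ell(r,R)$, with the same definitions of risk and bias.

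**Assumption 2.** There is a measurable $w:[0,\infty)\to[0,1]$, not almost everywhere zero, such that every loss has the form $\ell(r,R)=-w(R)\log f(r\mid R)$. Here $f$ is a bounded conditional PDF, and $-\log f(r\mid R)$ is a finite, nondecreasing and concave function of $r^2$.

Concavity means that the weight assigned to a residual does not increase with its size. It holds for Huber's PDF and for normal scale mixtures, which are Laplace transforms in $r^2$. It does not hold for the LPTN. The set of conditional PDFs is otherwise arbitrary, so the dependence on $R$ may itself be learned.

**Theorem 3.** *For each $\epsilon\in(0,1/2)$, there are $c,C,p_0>0$ such that the following hold for $p\ge p_0$.*

*(a) Every model satisfying Assumption 2 has $B(\mathcal L;\epsilon,\infty)\ge c\,p^{\gamma/2}$.*

*(b) The Student's $t$ model with $\nu=\epsilon/(1-\epsilon)$ and error scale $\sigma\max\{1,\|\mathbf x\|/\sqrt p\}$, $\sigma>0$, has the strict bias bound $C\,p^{\gamma/2}$ at $(\epsilon,\infty)$.*

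The model in Result (b) is of the type studied by He et al. (2000). Theorem 3 shows that its bias grows polynomially with $p$, at the best rate in the class. The outliers used for Result (a) have almost the same distribution of $\|\mathbf x\|$ as the bulk, so screening on $\|\mathbf x\|$ does not reveal them.

## 4 Conclusion

Properness places a sharp limit on the robustness of Bayesian linear regression, and Student's $t$ tails with $\nu\le1$ attain the optimal exponents. The lower bound uses only the fact that the best attainable risk diverges with the noise level. Calibrated generalized posteriors share this property, so allowing improper residual losses is not enough to recover the robustness of Tukey's biweight. A data-dependent scale or tempering is also needed.

Our results have three limitations. First, they concern large-sample bias around a Gaussian bulk, and the upper bounds are stated without an intercept. Second, outside the setting of Lemma 1, they describe the posterior only when it concentrates on risk minimizers. Third, they do not cover dependent errors, or error distributions that depend on the direction of $\mathbf x$, as in mixtures of regressions.

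Several related questions have been studied by other means. Marusic et al. (2025) develop influence functions and breakdown points for generalized posteriors. Pia and Vanhatalo (2026) study covariate outliers in count regression. Lucas (1997), Ng et al. (2026) and Miao et al. (2026) consider data-driven choices of the tail. It would be useful to know whether an identity like (4) gives sharp bias bounds for generalized linear models with unknown dispersion.

## Appendix A. Proofs of the results in Section 2

In both appendices, $c$ and $C$ denote positive constants that may change from line to line. All procedures used for upper bounds are regression and scale equivariant. For these we take $\boldsymbol\beta_0=\mathbf 0$ and $\sigma_0=1$, and we write $s=(1+\|\boldsymbol\beta\|^2)^{1/2}$. Note also that any number exceeding a bias bound is a bias bound.

**Proof of Lemma 1.** Let $K(\boldsymbol\beta,\sigma)$ be the risk, which is finite and continuous, and let $K_n$ be its empirical version. Set $T_n=\{\|\boldsymbol\beta\|\le n,\ 1/n\le\sigma\le n\}$ and $N=\|\mathbf X\|+|Y|$. Since $\mathbb EN<\infty$, almost surely $\max_{i\le n}N_i\le n$ for all large $n$.

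On $T_n$, the loss multiplied by $\mathbf 1(N\le n)$ is bounded by $C\log n$ and is $Cn^4$-Lipschitz in the parameters. Apply Hoeffding's inequality on a net of mesh $n^{-5}$, which has polynomial size. By the Borel–Cantelli lemma, the empirical mean of the truncated loss minus its expectation tends to $0$ uniformly on $T_n$, almost surely. Truncation changes the expectation by at most $C\,\mathbb E[\log N;N>n]\to0$. Hence $\sup_{T_n}|K_n-K|\to0$ almost surely.

The likelihood is at most $(C/\sigma)^n$. Its prior integral over $\{\sigma>n\}$ is thus at most $(C/n)^n$. Over $\{\sigma<1/n\}$ and $\{\|\boldsymbol\beta\|>n,\sigma\ge1/n\}$, the integral is at most $\exp(Cn\log n-cn^2)$.

Choose $k<k'$ strictly between $\inf K_P$ and $\inf_AK_P$. We have $K<k$ on some nonempty bounded open set, so the normalizing constant is at least $\exp\{-n(k+o(1))\}$. The unnormalized mass of $A$ is at most $\exp\{-n(k'-o(1))\}$. The ratio tends to $0$. ∎

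**Proof of Proposition 1.** In case (a), Gibbs' inequality gives $c_\ell(s)\ge\log s+\frac12\log(2\pi\mathrm e)$. In case (b), replacing $\sigma$ by $s\sigma$ gives $U(s)=U(1)+w\log s$. In case (c), $U(s)-c\log s$ is eventually nondecreasing. ∎

**Proof of Proposition 2.** Let $\delta=1-2\epsilon$ and $M_k(\boldsymbol\beta,\sigma)=\mathbb E_P\,\varrho_k((Y-\mathbf X^T\boldsymbol\beta)/\sigma)$. From $1-k/v\le\mathbb E\varrho_k(vZ)\le3v^2/k^2$ and $0\le\varrho_k\le1$, we get
$$M_k(\mathbf 0,\sigma)\le\frac{1-\delta}2+\frac3{k^2\sigma^2},\qquad M_k(\boldsymbol\beta,\sigma)\ge\frac{1+\delta}2-\frac{k\sigma}s .$$

(a) These inequalities with $k=k_0$ give $0<\hat\sigma\le\sqrt{6/\delta}/k_0$. The function $M_{k_0}$ is Lipschitz in $\log\sigma$, uniformly in $\boldsymbol\beta$, and $\varrho_k\le\varrho_{k_0}$. Therefore $\inf_{\boldsymbol\beta}M_k(\boldsymbol\beta,\hat\sigma)\le1/2$. If $s\ge5(k/k_0)\delta^{-3/2}$, then $M_k(\boldsymbol\beta,\hat\sigma)\ge1/2+(1/2-\sqrt6/5)\delta>1/2$.

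(b) At $\boldsymbol\beta=\mathbf 0$ and $\sigma^2=12/\delta$, the risk is at most $-\delta^{3/2}/(4\sqrt{12})$. At any $\boldsymbol\beta$ and $\sigma$, it is at least $-1/s$. The bound follows from $4\sqrt{12}<14$. Finally, $U(s)=U(1)/s$ by rescaling, and $-1\le U(1)<0$. ∎

## Appendix B. Proofs of the results in Section 3 and an auxiliary result

The lower bounds use Lemma 3, a maximum principle stated and proved at the end of this appendix. We write $g_0=\exp(\mathbb E\log|Z|)$, so that $g_0^2=0.2807\ldots$

**Proof of Lemma 2.** (a) Under $P_{\sigma'}$, take $\boldsymbol\beta=(D\sigma'-t/L)\mathbf e_1$. By (3), the outlier residuals have scale $t$. The bulk residuals have variance $F(\sigma')=\sigma'^2+(D\sigma'-t/L)^2$.

Since $S\le LD$ and $t\le s$, we have $0\le Ds/S-t/L\le Ds/S$. Hence $F(s/S)\le s^2$. As $F$ is continuous and tends to infinity, $F(\sigma')=s^2$ for some $\sigma'\ge s/S$. The claim follows from (3).

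(b) By the definition of a bias bound, $V(\sigma)<\infty$, and $V(\sigma)$ is the infimum of (3) over $\ell$ and $\|\boldsymbol\beta\|\le b\sigma$. For such $\boldsymbol\beta$, set $d=\beta_1/\sigma$. Then
$$\sigma(1+d^2)^{1/2}\le s\le\sigma S\le\sigma L(D-d)=t .$$
In particular $s,t\ge\sigma$, so (3) is at least $\inf_{v\ge\sigma}U(v)\ge0$. Both claims follow. ∎

**Proof of Theorem 1.**

*Step 1: an inequality satisfied by every bias bound.* Let $b$ be a bias bound for a model satisfying Assumption 1. We show that, for every $D>b$, there is $d\in[-b,b]$ with
$$S\ge\{L(D-d)\}^{\theta}(1+d^2)^{(1-\theta)/2}. \tag{5}$$
If $S>L(D-b)$, this holds with $d=b$.

Otherwise, Lemma 2 applies, and $V(\sigma)\to\infty$. For $\sigma\ge s_*$ and $\eta>0$, take $\ell,d,s,t$ from Lemma 2(b). Apply Lemma 2(a) to the pairs $(t,s)$ and $(s,s)$. This gives $\sigma_1\ge t/S$ and $\sigma_2\ge s/S$ with
$$V(\sigma_1)\le(1-\epsilon)c_\ell(t)+\epsilon c_\ell(s),\qquad V(\sigma_2)\le c_\ell(s).$$
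By (4), $\theta V(\sigma_1)+(1-\theta)V(\sigma_2)\le V(\sigma)+\eta$. Lemma 3 with
$$\Lambda=\big\{\big(L(D-d)/S,\ (1+d^2)^{1/2}/S\big):|d|\le b\big\}$$
now yields (5).

*Step 2: Result (a).* By (5), $b\ge D-S^{1/\theta}/L$ for $D>b$, and this is trivial for $0\le D\le b$. Since $D\ge S-1$ and $1/\theta=1+1/\gamma$,
$$1+b\ge S(1-S^{1/\gamma}/L)\quad\text{for all }S\ge1 .$$
The inequality also holds trivially for $0<S<1$. Take $S=(\theta L)^\gamma$ to obtain the first bound. The second follows from $1-\theta\ge1-2\epsilon$ and $\theta^\gamma=(1+1/\gamma)^{-\gamma}\ge\mathrm e^{-1}$.

*Step 3: Result (b).* Let $\kappa=\nu+1$, $\alpha=\nu/\kappa$ and $v=\nu\sigma^2$. Up to an additive constant, the Student's $t$ risk is $\kappa J/2$, where
$$J(\boldsymbol\beta,v)=\mathbb E_P\log\{v+(Y-\mathbf X^T\boldsymbol\beta)^2\}-\alpha\log v .$$
The Cauchy–Schwarz inequality gives $(r+h)^2\le(v+r^2)(1+h^2/v)$. Hence, for every $v_0>0$,
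$$v_0+(r+h)^2\le(v+r^2)(v+v_0+h^2)/v. \tag{6}$$
Apply (6) under $Q$, with $r=Y-\mathbf X^T\boldsymbol\beta$ and $h=\mathbf X^T\boldsymbol\beta$. Since $|h|$ is stochastically dominated by $Ls|Z|$,
$$\begin{aligned}J(\boldsymbol\beta,v)-J(\mathbf 0,v_0)\ge{}&(1-\epsilon)\,\mathbb E\log\frac{v+s^2Z^2}{v_0+Z^2}-\epsilon\,\mathbb E\log(v+v_0+L^2s^2Z^2)\\&-(\alpha-\epsilon)\log v+\alpha\log v_0 .\end{aligned} \tag{7}$$

Now let $\nu=\theta$, so that $\alpha=\epsilon$, and let $\delta=1-2\epsilon$. We use three bounds:

- $v+v_0+L^2s^2Z^2\le L^2(v+s^2Z^2)\{1+v_0/(s^2Z^2)\}$;
- $\mathbb E\log(1+a^2/Z^2)\le(2\pi)^{-1/2}\int\log(1+a^2/z^2)\,\mathrm dz=\sqrt{2\pi}\,a$ for $a>0$;
- $\mathbb E\log(v_0+Z^2)\le\log v_0+1/v_0$.

They show that the right-hand side of (7) is at least
$$\delta\,\mathbb E\log\frac{v+s^2Z^2}{v_0}-\epsilon\log L^2-\frac1{v_0}-\frac{\sqrt{\pi v_0/2}}s .$$
Drop $v$ and take $v_0=1/\delta$. The resulting lower bound is
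$$\delta\Big[\log\big(g_0^2\,\delta s^2L^{-2\gamma}\big)-1-\frac{\sqrt{\pi/2}}{\delta^{3/2}s}\Big].$$
If $s\ge4\delta^{-3/2}L^\gamma$, the bracket is at least $\log(16g_0^2)-1-\sqrt{\pi/2}/4>0.18$. This proves Result (b).

*Step 4: lower bound in Result (c).* Fix $0<a<a'<1$, and set $b=aL^\gamma$ and $D=a'L^\gamma$. Choose $\eta\in(0,1)$ such that $(1-\eta)^\theta a'^{\,\theta-1}>1$.

If $d\le\eta D$, the right-hand side of (5) is at least $(1-\eta)^\theta a'^{\,\theta-1}D$, because $\gamma(1-\theta)=\theta$. If $\eta D\le d\le b$, it is at least $\{L(1-a/a')\}^\theta\eta^{1-\theta}D$.

Since $S/D\to1$, inequality (5) fails for every $d\in[-b,b]$ once $L$ is large. The threshold depends on neither the model nor $p$. Beyond it, $B\ge aL^\gamma$.

*Step 5: upper bound in Result (c).* Fix $\eta>0$ and let $\kappa=1/(1-\epsilon)$. For large $\tau$, define $\varrho(0)=0$ and
$$\varrho(r)=\min\{1,(|r|-\tau)_+\}\,\max\{H,\ \kappa\log(|r|/g_0)\},\qquad H=\frac{2\kappa\log\tau}{\mathbb P(\mathrm e^\eta|Z|\ge\tau+1)} .$$
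Since $\kappa>1$, the function $\mathrm e^{-\varrho}$ is integrable. The corresponding PDF satisfies the conditions of Lemma 1.

Let $G(v)=\mathbb E\varrho(vZ)$. We claim that, for large enough $\tau$,
$$G(1)\le\eta,\qquad(1-\epsilon)G(v)\ge\max\{0,\log v\}-\eta\quad\text{for all }v>0. \tag{8}$$
For the first inequality,
$$G(1)\le H\,\mathbb P(|Z|>\tau)+\kappa\,\mathbb E[\log(|Z|/g_0);|Z|>\tau],$$
which tends to $0$ by the normal tail estimate.

The second inequality is trivial for $v\le\mathrm e^\eta$. For $\mathrm e^\eta\le v\le\tau^2$, we have $G(v)\ge H\,\mathbb P(v|Z|\ge\tau+1)\ge\kappa\log v$. For $v\ge\tau^2$, we use
$$\varrho(r)\ge\kappa\log(|r|/g_0)-\kappa\log\{(\tau+1)/g_0\}\,\mathbf 1(|r|\le\tau+1).$$
It gives $(1-\epsilon)G(v)\ge\log v-\tau^{-2}(\tau+1)\log\{(\tau+1)/g_0\}$. This proves (8).

Fix such a $\tau$, and let $A=\max\{\tau+1,g_0\mathrm e^{H/\kappa}\}$. Then $\varrho(z)\le\kappa\log\{(|z|+A)/g_0\}$ for all $z$. For all $r$, $h$ and $\sigma>0$,
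$$\varrho(r+h)-\varrho(r/\sigma)\le\kappa\log\{(|h|+A\sigma+A)/g_0\}. \tag{9}$$
If $|r|\le(\tau+1)\sigma$, this follows from $\varrho\ge0$. Otherwise, $\varrho(r/\sigma)\ge\kappa\log\{|r|/(g_0\sigma)\}$. The difference is then at most $\kappa\log\{\sigma(|r|+|h|+A)/|r|\}\le\kappa\log(\sigma+|h|+A)$, which again gives (9).

Let $K(\boldsymbol\beta,\sigma)$ be the risk of the scale model, and let $M=\max\{s,\sigma\}\ge1$. Use (8) for the bulk, and (9) with the leverage condition for the outliers. Since $\epsilon\kappa=\theta$,
$$K(\boldsymbol\beta,\sigma)-K(\mathbf 0,1)\ge\log M-2\eta-\theta\log(LM)-\theta\,\mathbb E\log\frac{|Z|+2A/L}{g_0}.$$
The last expectation tends to $0$ as $L\to\infty$. For large $L$, the difference is therefore at least $(1-\theta)\log s-\theta\log L-3\eta$. Thus $\mathrm e^{4\eta/(1-\theta)}L^\gamma$ is a strict bias bound, for every $p$. As $\eta$ is arbitrary, Result (c) follows. ∎

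**Proof of Remark 1.** Add independent $\mathcal N(0,\sigma^2)$ noise to the outlying responses in $P_\sigma$. Then (3) holds with $t^2=\sigma^2+L^2(D\sigma-\beta_1)^2$.

At $\boldsymbol\beta=\{\sigma DL/(1+L)\}\mathbf e_1$, we have $s=t$, and $s/\sigma$ is a constant not exceeding $S$. Hence, for every $v>0$, there is $\sigma'\ge v/S$ with $V(\sigma')\le c_\ell(v)$ for all $\ell$.

Let $b\ge1$ be a bias bound over these distributions, and take $D=2b$. If $\|\boldsymbol\beta\|\le b\sigma$, then $s\ge\sigma$ and $t\ge Lb\sigma$. So $V(\sigma)\to\infty$, and Lemma 3 applies with weight $\epsilon$ and $\Lambda=\{(Lb/S,1/S)\}$. It gives $3b\ge S\ge(Lb)^\epsilon$, and thus $b\ge L^{\epsilon/(1-\epsilon)}/9$. ∎

**Proof of Proposition 3.** The risk differs from $\kappa J/2$ by a bounded amount. Recall that $\alpha=1-1/\kappa$.

*Upper bound.* In case (a), $\alpha\ge\epsilon$. Take $v_0=1$ in (7) and put $m=v+s^2$. We have
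$$\mathbb E\log(v+s^2Z^2)\ge\log m-C,\qquad\mathbb E\log(v+1+L^2s^2Z^2)\le\log(2L^2m),\qquad\log v\le\log m .$$
Hence $J(\boldsymbol\beta,v)-J(\mathbf 0,1)\ge(1/\kappa-\epsilon)\log m-\epsilon\log L^2-C$. Since $m\ge s^2$, this gives the strict bias bound.

*Lower bounds.* Let $b\ge1$ be a bias bound, and consider $P_1$ with $D=2b$. Then
$$J(D\mathbf e_1,S^2)\le\kappa^{-1}\log(5b^2)+\log2 .$$
If $\|\boldsymbol\beta\|\le b$, the scales in (3) satisfy $s\ge1$ and $t\ge Lb$. Let $\mu=\min\{\epsilon,1/\kappa\}$. Use $\log(v+r^2)\ge\log r^2$ on a mass $\mu$ of the outlier distribution and a mass $1/\kappa-\mu$ of the bulk distribution. Use $\log(v+r^2)\ge\log v$ on the remaining mass $\alpha$. This gives $J(\boldsymbol\beta,v)\ge\mu\log(L^2b^2)-C$, and therefore
$$\kappa^{-1}\log b^2\ge\mu\log(L^2b^2)-C .$$
If $\kappa\epsilon<1$, this is the lower bound in (a). If $\kappa\epsilon\ge1$, it is impossible for large $L$.

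If $\kappa<1/(1-\epsilon)$, then $\alpha<\epsilon$, and
$$J(D\mathbf e_1,v)=(1-\epsilon)\,\mathbb E\log(v+S^2Z^2)+(\epsilon-\alpha)\log v\to-\infty\quad\text{as }v\to0 .$$
On $\|\boldsymbol\beta\|\le b$, the risk is bounded below by Gibbs' inequality, so $b$ is not a bias bound. The same argument applies to the LPTN, for which $-\log f(r)\le(\kappa/2)\log(1+r^2)+C_\kappa$ for every $\kappa>1$. ∎

**Proof of Theorem 2.** (a) Let $b'$ be a bias bound at $(\epsilon',L')$. Since $L'>1$, we can fix $D'$ with $S'=(1+D'^2)^{1/2}\le L'(D'-b')$. Let $V'$ denote the function $V$ associated with $(\epsilon',L',D')$.

Let $L\ge3$, let $b\ge1$ be a bias bound at $(\epsilon,L)$, and take $D=2b$. Then $S\le3b\le L(D-b)$, so Lemma 2 applies to both $V$ and $V'$.

For $\sigma\ge S's_*$ and $\eta>0$, take $\ell,s,t$ from Lemma 2(b) for $V$. With $\omega=\epsilon/(1-\epsilon')\in(0,1)$, the analogue of (4) is
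$$(1-\epsilon)c_\ell(s)+\epsilon c_\ell(t)=\omega\big[(1-\epsilon')c_\ell(t)+\epsilon'c_\ell(s)\big]+(1-\omega)c_\ell(s).$$

We bound the bracket from below in three steps. By Lemma 2(a) for $V'$, it is at least $V'(\sigma')$ for some $\sigma'\ge t/S'\ge s_*$. By Lemma 2(b) for $V'$, we have $V'(\sigma')\ge U(v)-\eta$ for some $v\ge\sigma'$. By Lemma 2(a) for $V$, applied to $(v,v)$, we have $U(v)\ge V(\sigma_1)$ for some $\sigma_1\ge v/S\ge\sigma Lb/(SS')$.

Similarly, $c_\ell(s)\ge V(\sigma_2)$ for some $\sigma_2\ge\sigma/S$. Hence
$$\omega V(\sigma_1)+(1-\omega)V(\sigma_2)\le V(\sigma)+2\eta .$$
Lemma 3 gives $(Lb/S')^\omega\le S\le3b$. Thus $b\ge cL^{\omega/(1-\omega)}$, and $\omega/(1-\omega)=\epsilon/(1-\epsilon-\epsilon')$. Decreasing $c$ covers $L<3$.

(b) For $\epsilon\le\epsilon^*$, apply (a) along values $\epsilon'$ tending to $\epsilon^*$. The value of $\Gamma(\mathcal T;\epsilon)$ follows from Proposition 3(a) with $\kappa=1/(1-\epsilon^*)$. For $\epsilon>\epsilon^*$, both biases are infinite for all $L>1$, by the definition of $\epsilon^*$ and Proposition 3(b). ∎

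**Proof of Theorem 3.** (a) Let $\chi$ be the law of $R=\|\mathbf X\|$ in the bulk, and let $I=[\sqrt p/2,2\sqrt p]$. Define
$$m(R)=\begin{cases}\epsilon_p&\text{if }R\in I,\\1+p/R^2&\text{if }R\notin I,\end{cases}$$
where $\epsilon_p$ is chosen so that $\int m\,\mathrm d\chi=\epsilon$.

We have $\chi(I^{\mathsf c})\le2\mathrm e^{-cp}$, and $\int(1+p/R^2)^2\,\mathrm d\chi$ is bounded for $p\ge5$. The Cauchy–Schwarz inequality then gives $\epsilon_p=\epsilon+O(\mathrm e^{-cp})$. For large $p$, the number $\omega=\epsilon_p/(1-\epsilon)$ lies in $(0,1)$.

Let $b\ge1$ be a bias bound. In this proof, $P_\sigma$ is (1) with $\boldsymbol\beta_0=\mathbf 0$, $\sigma_0=\sigma$ and outliers $(R\mathbf e_1,\,2b\sigma R)$, where $R$ has law $m\,\mathrm d\chi/\epsilon$. Again $V(\sigma)=\inf K_{P_\sigma}<\infty$, and the infimum may be restricted to $\|\boldsymbol\beta\|\le b\sigma$. For such $\boldsymbol\beta$, the outlier residual is at least $b\sigma R$.

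A symmetric unimodal PDF satisfies $f(r)\le1/(2|r|)$, so $\ell(r,R)\ge w(R)\log|r|$. Also, $\mathbb E\log|\sigma Z-a|\ge\log(g_0\sigma)$ for every $a$. It follows that $V(\sigma)\ge\bar w\log\sigma-C$, where $\bar w=\int(1-\epsilon+m)w\,\mathrm d\chi>0$. Thus $V(\sigma)\to\infty$.

Fix $\ell$ and $\|\boldsymbol\beta\|\le b\sigma$, and set
$$\sigma_1=\frac{\sigma\sqrt p}{10},\qquad\sigma_2=\frac{\omega\sigma}{5b}.$$
Write $K_{P_\sigma}(\boldsymbol\beta,\ell)=\int A_0\,\mathrm d\chi$ and $K_{P_{\sigma_j}}(2b\sigma_j\mathbf e_1,\ell)=\int A_j\,\mathrm d\chi$ for $j=1,2$, by conditioning on $R$. This is legitimate because $\ell$ is bounded below. We claim that
$$\omega A_1(R)+(1-\omega)A_2(R)\le A_0(R)\quad\text{for every }R>0. \tag{10}$$

Fix $R$ and write $\ell(r,R)=\phi(r^2)$. Each $A_j(R)$ integrates $\phi$ against a measure of mass $1-\epsilon+m(R)$. We may therefore subtract $\phi(0)$ and assume $\phi(0)=0$.

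Given $\mathbf X$, a bulk residual under $P_\sigma$ has absolute value at least $\omega\sigma$ with probability at least $1-\omega$. Hence
$$A_0\ge(1-\epsilon)(1-\omega)\,\phi(\omega^2\sigma^2)+m(R)\,\phi(b^2\sigma^2R^2).$$
In $A_1$ and $A_2$, the outliers are fitted exactly. Jensen's inequality and $\mathbb E[X_1^2\mid R]=R^2/p$ give
$$A_j\le(1-\epsilon)\,\phi\big(\sigma_j^2(1+4b^2R^2/p)\big),\qquad j=1,2 .$$

If $R\in I$, then $1+4b^2R^2/p\le25b^2$ and $p/4\le R^2$. Therefore $A_1\le(1-\epsilon)\phi(b^2\sigma^2R^2)$ and $A_2\le(1-\epsilon)\phi(\omega^2\sigma^2)$. Since $\omega(1-\epsilon)=m(R)$, inequality (10) follows.

If $R\notin I$, use $\sigma_2\le\sigma_1$ and $\sigma_1^2(1+4b^2R^2/p)\le m(R)\,b^2\sigma^2R^2$. Concavity gives $\phi(\lambda v)\le\lambda\phi(v)$ for $\lambda\ge1$. Hence both $A_1$ and $A_2$ are at most $m(R)\phi(b^2\sigma^2R^2)$, and (10) follows again.

Integrating (10) and taking the infimum over $\ell$ and $\boldsymbol\beta$ yields $\omega V(\sigma_1)+(1-\omega)V(\sigma_2)\le V(\sigma)$. By Lemma 3,
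$$b\ge\frac\omega5\Big(\frac{\sqrt p}{10}\Big)^{\omega/(1-\omega)}\ge c\,p^{\gamma/2},$$
because $\omega/(1-\omega)=\gamma+O(\mathrm e^{-cp})$. For large $p$ the right-hand side exceeds $1$, so the restriction $b\ge1$ is immaterial.

(b) Let $a=\max\{1,\|\mathbf X\|/\sqrt p\}$ and $r=Y-\mathbf X^T\boldsymbol\beta$. Up to a positive factor and a finite term free of the parameters, the risk is
$$J(\boldsymbol\beta,v)=\mathbb E_P\log(v+r^2/a^2)-\epsilon\log v .$$
In the bulk, $\mathbb E\log a^2\le\log2$, and therefore $\mathbb E\log(v+r^2/a^2)\ge\log(v+s^2)-C$. Also, $\mathbb E\log(1+Z^2/a^2)\le\log2$.

For the outliers, apply (6) with $v_0=1$, the residual $r/a$ and $h=\mathbf X^T\boldsymbol\beta/a$. Since $h^2\le p\|\boldsymbol\beta\|^2$, we have $v+1+h^2\le p(v+s^2)$. Altogether,
$$J(\boldsymbol\beta,v)-J(\mathbf 0,1)\ge(1-2\epsilon)\log(v+s^2)-\epsilon\log p-C .$$
This is at least $1$ when $s\ge C'p^{\gamma/2}$, for a constant $C'$ depending only on $\epsilon$. ∎

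The remaining lemma is a Lyapunov-function argument of the kind used to prove transience of random walks.

**Lemma 3 (Maximum principle).** *Let $\omega\in(0,1)$ and let $\Lambda\subset(0,\infty)^2$ be compact. Let $V(\sigma)$ be finite for large $\sigma$ and tend to $\infty$ as $\sigma\to\infty$. Suppose that, for all large $\sigma$ and all $\eta>0$, there are $(\lambda_1,\lambda_2)\in\Lambda$, $\sigma_1\ge\lambda_1\sigma$ and $\sigma_2\ge\lambda_2\sigma$ with*
$$\omega V(\sigma_1)+(1-\omega)V(\sigma_2)\le V(\sigma)+\eta .$$
*Then $\lambda_1^\omega\lambda_2^{1-\omega}\le1$ for some $(\lambda_1,\lambda_2)\in\Lambda$.*

**Proof.** Suppose not. As $a\downarrow0$, uniformly on $\Lambda$,
$$\frac{\omega\lambda_1^{-a}+(1-\omega)\lambda_2^{-a}-1}a\to-\log(\lambda_1^\omega\lambda_2^{1-\omega})<0 .$$
By compactness, there are $a>0$ and $q<1$ such that $\omega\lambda_1^{-a}+(1-\omega)\lambda_2^{-a}\le q$ on $\Lambda$.

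Choose $\sigma_*$ so that, on $[\sigma_*,\infty)$, the hypothesis holds and $0\le V<\infty$. Let $\lambda\in(0,1)$ be a lower bound for both coordinates on $\Lambda$, and put $\sigma_\circ=\sigma_*/\lambda$. Define
$$W(\sigma)=V(\sigma)+M\sigma^{-a},\qquad\sigma\ge\sigma_*,$$
with $M$ so large that $W(2\sigma_\circ)+1<M\sigma_\circ^{-a}$. Let $W_*=\inf W$, which is finite. By the choice of $M$, and because $V\to\infty$, the set $\{W\le W_*+1\}$ is contained in a bounded interval $[\sigma_\circ,\bar\sigma]$.

For $\eta\in(0,1)$, choose $\sigma$ with $W(\sigma)\le W_*+\eta$, and take $\sigma_1,\sigma_2$ from the hypothesis. Both are at least $\lambda\sigma_\circ=\sigma_*$. Hence
$$W_*\le\omega W(\sigma_1)+(1-\omega)W(\sigma_2)\le V(\sigma)+\eta+qM\sigma^{-a}\le W_*+2\eta-(1-q)M\bar\sigma^{-a}.$$
This is a contradiction for small $\eta$. ∎
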